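# A SHORT PROOF OF WEAK DUALITY AND CONSTRAINT ELIMINATION IN GEOMETRIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peterson's duality for geometric programming with explicit constraints rests on two results. One is a weak duality inequality with an exact description of its equality case. The other is the equivalence of the constrained dual families with an unconstrained pair. We deduce both from a single substitution. The hypotheses are the original ones: a nonempty cone, and finitely many functions that have nonempty domains and conjugates finite somewhere. Convexity and closedness are not assumed, and the two proofs use no separation, biconjugation, or closure argument.

**1. Introduction.** The duality theory of geometric programming was first developed for posynomials [4]. Peterson [8] gave it a general symmetric form for problems without explicit constraints, and then admitted such constraints in [9]. The main results of [9] are its Theorem 5A, which gives weak duality and the extremality conditions, and the equivalence of the constrained and unconstrained formulations in its section 6.

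Those two results are proved separately in [9]. The first passes through the conjugate inequality, two "geometric inequalities", and a three-part lemma. The second needs two more lemmas, with three and four cases. The last of these concerns the "perspective" $\kappa g(x/\kappa)$ of a function $g$. It handles the boundary $\kappa=0$ by the biconjugation theorem, and hence by separation of convex sets.

McLinden [7] and Boţ, Grad, and Wanka [2] later placed Peterson's model within perturbational duality, and Glineur [6] simplified the posynomial theory by means of conic duality. A modern computation of the conjugate of a perspective is given by Combettes [3, Proposition 2.3]. It assumes that $g$ is closed and convex, and it treats the boundary by identifying a lower semicontinuous envelope through recession cones.

This paper proves both results of [9] in their original generality, with two simplifications relative to [9] and [3]. First, we attach two scalars to every function, setting a scalar equal to 1 when the problem does not supply it. The objective, the constraints, and the perspective terms then obey one identity, which serves for both results. Second, we never compute the supremum over the boundary $\kappa=0$. Positive values of $\kappa$ already give the full conjugate, so the boundary needs only an upper bound, and that bound holds by definition.

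The ingredients are classical. The substitution $x=\kappa c$ is the usual way to conjugate a perspective on $\kappa>0$ [1, Example 13.8]. The case $\kappa=1$ of our identity is Lemma 6a of [9], which is reproved here. The joint use of two scalars occurs, for closed convex functions, in Rockafellar [10, Theorem 14.4]. The families, the reformulation in section 6, and the statements proved are Peterson's; our contribution is the shorter argument.

Sections 5 and 6 depend on no outside result. Fenchel's theorem is quoted only in section 4, to record the symmetry of the closed convex case as [9] does.

**2. Geometric Programming Families.** We write $g:C$ for a real-valued function $g$ with a nonempty domain $C$ in a Euclidean space. Let $D$ be the set of vectors $y$ for which $\langle\cdot,y\rangle-g$ is bounded above on $C$. When $D$ is nonempty, put

$$
g^+(x,\kappa)=\begin{cases}\kappa g(x/\kappa)&\text{if }\kappa>0\text{ and }x\in\kappa C,\\[2pt] \sup_{d\in D}\langle x,d\rangle&\text{if }\kappa=0,\end{cases}
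$$

and let $C^+$ be the set on which this is defined and finite.

The following data are fixed throughout.

(a) $I$ and $J$ are disjoint finite sets of positive integers, possibly empty, and $K=\{0\}\cup I\cup J$.

(b) For each $k\in K$, $g_k:C_k$ is a function with $C_k\subseteq E_{n_k}$ whose associated set $D_k$ is nonempty.

(c) $X$ is a nonempty cone in the product $E_n$ of the spaces $E_{n_k}$.

A vector $x\in E_n$ has blocks $x^k$, $k\in K$. The vectors $\alpha,\lambda,\mu,\tau,s$ below lie in $\mathbb R^I$, and $\kappa,\beta,\nu,\sigma$ lie in $\mathbb R^J$. Define

$$
G(x,\kappa)=g_0(x^0)+\sum_J g_j^+(x^j,\kappa_j)
$$

on the nonempty set

$$
\hat C=\{(x,\kappa)\mid x^k\in C_k\text{ for }k\notin J,\ \ (x^j,\kappa_j)\in C_j^+\text{ for }j\in J\}.
$$

The family $A$ has one problem for each $u\in E_n$ and each $\mu$.

**PROBLEM $A(u,\mu)$.** *Minimize $G(x+u,\kappa)$ subject to*

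$$
x\in X,\qquad (x+u,\kappa)\in\hat C,\qquad g_i(x^i+u^i)+\mu_i\le0\quad(i\in I).
$$

Its infimum is denoted by $\varphi(u,\mu)$.

**3. The Conjugate Transformation and a Scaling Identity.** In this section $\kappa$ and $\lambda$ are scalars. The conjugate transform of $g:C$ is

$$
h(y)=\sup_{c\in C}\{\langle c,y\rangle-g(c)\}.
$$

It is finite on $D$, which is called its domain, and it equals $+\infty$ elsewhere. The subgradient relation $y\in\partial g(c)$ means that $c\in C$ attains this supremum. For $\lambda\ge0$ put

$$
h^+(y,\lambda)=\begin{cases}\lambda h(y/\lambda)&\text{if }\lambda>0,\\[2pt] \sup_{c\in C}\langle c,y\rangle&\text{if }\lambda=0,\end{cases}
$$

and let $D^+$ be the set on which this is defined and finite. None of these functions takes the value $-\infty$. Note that $g^+(\cdot,1)=g$ and $h^+(\cdot,1)=h$.

**Lemma 3a.** *For $\kappa>0$, $\lambda\ge0$, and every $y$,*

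$$
\sup_{x\in\kappa C}\{\langle x,y\rangle-\lambda g^+(x,\kappa)\}=\kappa h^+(y,\lambda).
$$

*A point $x$ attains the supremum if and only if $x/\kappa$ maximizes $\langle\cdot,y\rangle-\lambda g$ on $C$.*

*Proof.* The substitution $x=\kappa c$ turns the expression in braces into $\kappa[\langle c,y\rangle-\lambda g(c)]$. The supremum of the bracket over $C$ is $h^+(y,\lambda)$. This is the definition when $\lambda=0$, and it follows by factoring out $\lambda$ when $\lambda>0$. q.e.d.

**4. The Dual Families.** Let $h_k:D_k$ be the conjugate transform of $g_k:C_k$, and let

$$
Y=\{y\in E_n\mid\langle x,y\rangle\ge0\text{ for all }x\in X\}
$$

be the dual of $X$. For $\lambda\ge0$ define

$$
H(y,\lambda)=h_0(y^0)+\sum_I h_i^+(y^i,\lambda_i)\in(-\infty,+\infty],
$$

and put

$$
\hat D=\{(y,\lambda)\mid y^k\in D_k\text{ for }k\notin I,\ \ (y^i,\lambda_i)\in D_i^+\text{ for }i\in I\}.
$$

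The dual family $B$ has one problem for each $v\in E_n$ and each $\nu$.

**PROBLEM $B(v,\nu)$.** *Minimize $H(y+v,\lambda)$ subject to*

$$
y\in Y,\qquad (y+v,\lambda)\in\hat D,\qquad h_j(y^j+v^j)+\nu_j\le0\quad(j\in J).
$$

Its infimum is denoted by $\psi(v,\nu)$.

For this paragraph only, suppose that $X$ and the epigraphs of the $g_k$ are closed and convex. A function $g:C$ with a closed convex epigraph is the conjugate of its conjugate, and a nonempty closed convex cone is the dual of its dual ([5]; [10, Theorems 12.2 and 14.1]). Hence $h_k:D_k$ has conjugate $g_k:C_k$, and $Y$ has dual $X$. Thus $B$ is the family that section 2 builds from the $h_k$ and $Y$ with $I$ and $J$ exchanged, and its dual family is $A$. This is the symmetry asserted in [9].

**5. Weak Duality and the Extremality Conditions.** To treat all blocks alike, we adopt the convention

$$
\kappa_k=1\quad(k\notin J),\qquad\lambda_k=1\quad(k\notin I).
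$$

These constants are not counted as components of the vectors $\kappa$ and $\lambda$. For $(x,\kappa)\in\hat C$ put

$$
b_k=\langle x^k,y^k\rangle-\lambda_kg_k^+(x^k,\kappa_k),\qquad m_k=\kappa_kh_k^+(y^k,\lambda_k).
$$

The number $b_k$ is finite for every $(y,\lambda)$. We use $m_k$ only when $(y,\lambda)\in\hat D$, or when $\lambda\ge0$ and all $\kappa_j>0$, so the product $0\cdot\infty$ never occurs. Summing over $K$ gives

$$
\sum_K b_k=\langle x,y\rangle-G(x,\kappa)-\sum_I\lambda_ig_i(x^i),\tag{1}
$$

$$
\sum_K m_k=H(y,\lambda)+\sum_J\kappa_jh_j(y^j).\tag{2}
$$

Moreover,

$$
b_k\le m_k\quad\text{for all }k\in K\text{ whenever }(y,\lambda)\in\hat D.\tag{3}
$$

If $\kappa_k>0$, this follows from Lemma 3a. If $\kappa_k=0$, then $k\in J$, and (3) reads $\langle x^k,y^k\rangle\le\sup_{d\in D_k}\langle x^k,d\rangle$. That holds because $y^k\in D_k$.

**Theorem 5A.** *Under hypotheses (a)–(c), let $(x,\kappa)$ be feasible for $A(0,0)$ and let $(y,\lambda)$ be feasible for $B(0,0)$. Then*

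$$
G(x,\kappa)+H(y,\lambda)\ge0.
$$

*The sum is zero exactly when all of the following hold:*

(i) $\langle x,y\rangle=0$;

(ii) $y^0\in\partial g_0(x^0)$;

(iii) *for each $i\in I$, either $\lambda_i>0$ and $y^i\in\lambda_i\partial g_i(x^i)$, or $\lambda_i=0$ and $\langle x^i,y^i\rangle=\sup_{c\in C_i}\langle c,y^i\rangle$;*

(iv) *for each $j\in J$, either $\kappa_j>0$ and $y^j\in\partial g_j(x^j/\kappa_j)$, or $\kappa_j=0$ and $\langle x^j,y^j\rangle=\sup_{d\in D_j}\langle x^j,d\rangle$;*

(v) *$\lambda_ig_i(x^i)=0$ for $i\in I$, and $\kappa_jh_j(y^j)=0$ for $j\in J$.*

*Proof.* Subtracting (1) from (2) and rearranging, we get

$$
G(x,\kappa)+H(y,\lambda)=\langle x,y\rangle+\sum_K(m_k-b_k)+\sum_I\lambda_i[-g_i(x^i)]+\sum_J\kappa_j[-h_j(y^j)].
$$

Every term on the right is nonnegative, by feasibility and (3). The sum therefore vanishes exactly when (i) and (v) hold and $b_k=m_k$ for all $k$.

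If $\kappa_k=0$, the equation $b_k=m_k$ is the second alternative in (iv). If $\kappa_k>0$, Lemma 3a says that it holds exactly when $x^k/\kappa_k$ maximizes $\langle\cdot,y^k\rangle-\lambda_kg_k$ on $C_k$. This is (ii) for $k=0$, (iii) for $k\in I$, and the first alternative in (iv) for $k\in J$. q.e.d.

The *extremality conditions* consist of (i)–(v) together with $x\in X$, $y\in Y$, $g_i(x^i)\le0$ for $i\in I$, and $h_j(y^j)\le0$ for $j\in J$. The two corollaries drawn in [9] now follow in the usual way.

**Corollary 5A1.** *If $A(0,0)$ and $B(0,0)$ both have feasible solutions, then their infima are finite, and*

$$
0\le\varphi(0,0)+\psi(0,0)\le\varphi(0,0)+H(y,\lambda)
$$

*for every feasible $(y,\lambda)$.*

*Proof.* By Theorem 5A, a feasible solution of either problem gives a lower bound for the other. Now take infima. q.e.d.

**Corollary 5A2.** *A pair $(x,\kappa)$, $(y,\lambda)$ satisfies the extremality conditions if and only if its members are optimal for $A(0,0)$ and $B(0,0)$ and $\varphi(0,0)+\psi(0,0)=0$. Given one such pair, the optimal solutions of either problem are therefore exactly the points that satisfy the conditions together with the given solution of the other.*

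*Proof.* The conditions require each point at which $g_k$ or $\partial g_k$ is evaluated to lie in $C_k$, and they give $y^j\in D_j$. By (ii)–(iv), the suprema defining $h_0(y^0)$, $h_i^+(y^i,\lambda_i)$, and (when $\kappa_j=0$) $g_j^+(x^j,0)$ are attained, hence finite. So the conditions imply feasibility. By Theorem 5A they describe exactly the feasible pairs with $G+H=0$. Since $G+H\ge0$ on all feasible pairs, these are exactly the optimal pairs whose values sum to zero. q.e.d.

**6. Equivalence with the Unconstrained Formulation.** When $I$ and $J$ are empty, a family is determined by one function $\mathcal G:\mathcal C$ and one cone $\mathcal X$. Its dual family is determined by the conjugate $\mathcal H:\mathcal D$ and the dual cone $\mathcal Y$.

**PROBLEM $\mathcal A(p)$.** *Minimize $\mathcal G(z+p)$ over $z\in\mathcal X\cap(\mathcal C-p)$.*

**PROBLEM $\mathcal B(q)$.** *Minimize $\mathcal H(w+q)$ over $w\in\mathcal Y\cap(\mathcal D-q)$.*

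Thus the unconstrained formulation is a special case of the constrained one. For the converse, let $I$ and $J$ be arbitrary. We use the vectors $z=(x,\alpha,\kappa)$ and $w=(y,\lambda,\beta)$, with

$$
\langle z,w\rangle=\langle x,y\rangle+\langle\alpha,\lambda\rangle+\langle\kappa,\beta\rangle.
$$

Following [9], up to the order of the coordinates, we choose

$$
\mathcal C=\{z\mid(x,\kappa)\in\hat C,\ \ g_i(x^i)+\alpha_i\le0\text{ for }i\in I\},
$$

$$
\mathcal G(z)=G(x,\kappa),\qquad\mathcal X=X\times\{0\}\times\mathbb R^J.
$$

**Theorem 6A.** *Under hypotheses (a)–(c), the conjugate of $\mathcal G:\mathcal C$ has the nonempty domain*

$$
\mathcal D=\{w\mid(y,\lambda)\in\hat D,\ \ h_j(y^j)+\beta_j\le0\text{ for }j\in J\},
$$

*on which $\mathcal H(w)=H(y,\lambda)$. The dual of $\mathcal X$ is $\mathcal Y=Y\times\mathbb R^I\times\{0\}$. For all values of the parameters, the maps*

$$
(x,\kappa)\mapsto(x,0,\kappa-\sigma)\qquad\text{from }A(u,\mu)\text{ to }\mathcal A(u,\mu,\sigma),
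$$

$$
(y,\lambda)\mapsto(y,\lambda-\tau,0)\qquad\text{from }B(v,\nu)\text{ to }\mathcal B(v,\tau,\nu)
$$

*are bijections between the feasible sets and preserve objective values. Hence they also preserve infima and optimal solutions.*

*Proof.* Let $\mathcal D$ denote the displayed set. It is nonempty, since we may take $y^k\in D_k$, $\lambda_i=1$, and $\beta_j=-h_j(y^j)$.

Fix any $w$. The points of $\mathcal C$ are obtained by choosing $(x,\kappa)\in\hat C$ and $s\ge0$ freely and setting $\alpha_i=-g_i(x^i)-s_i$. By (1), the conjugate at $w$ is the supremum of

$$
\langle z,w\rangle-\mathcal G(z)=\sum_Kb_k+\langle\kappa,\beta\rangle-\langle s,\lambda\rangle.\tag{4}
$$

If some $\lambda_i<0$, then $w\notin\mathcal D$, and (4) tends to $+\infty$ with $s_i$. So assume $\lambda\ge0$, in which case $s=0$ is best.

Fix $\kappa$ with all components positive. The blocks $x^k$ then range independently over the sets $\kappa_kC_k$. By Lemma 3a and (2), the supremum of (4) over $x$ is

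$$
H(y,\lambda)+\sum_J\kappa_j\,[h_j(y^j)+\beta_j].\tag{5}
$$

If $w\notin\mathcal D$, then either a term of (5) is $+\infty$, or some bracket is positive and (5) tends to $+\infty$ with its coefficient $\kappa_j$. The conjugate at $w$ is then $+\infty$.

If $w\in\mathcal D$, then (5) tends to $H(y,\lambda)$ as $\kappa\to0$. On the other hand, (2) and (3) show that (4) is at most (5) at every point of $\mathcal C$, including those with some $\kappa_j=0$. Since no bracket is positive, (5) is at most $H(y,\lambda)$. The conjugate at $w$ is therefore $H(y,\lambda)$.

Next, $w$ belongs to the dual of $\mathcal X$ exactly when $\langle x,y\rangle+\langle\kappa,\beta\rangle\ge0$ for all $x\in X$ and all $\kappa\in\mathbb R^J$. Since $X$ is nonempty, this means that $\beta=0$ and $y\in Y$.

Finally,

$$
(x,0,\kappa-\sigma)+(u,\mu,\sigma)=(x+u,\mu,\kappa),
$$

$$
(y,\lambda-\tau,0)+(v,\tau,\nu)=(y+v,\lambda,\nu).
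$$

For $x\in X$, the first vector lies in $\mathcal C$ exactly when $(x,\kappa)$ is feasible for $A(u,\mu)$, and there $\mathcal G$ equals $G(x+u,\kappa)$. For $y\in Y$, the second lies in $\mathcal D$ exactly when $(y,\lambda)$ is feasible for $B(v,\nu)$, and there $\mathcal H$ equals $H(y+v,\lambda)$. Every point of $\mathcal X$ has a unique representation $(x,0,\kappa-\sigma)$ with $x\in X$, and likewise for $\mathcal Y$, so both maps are bijections. q.e.d.

The extra parameters $\sigma$ and $\tau$ only translate the variables $\kappa$ and $\lambda$. Setting them to zero identifies $\mathcal A$ with $A$ and, at the same time, $\mathcal B$ with $B$. This is the equivalence of [9, section 6].

The bound (3) does more than shorten the closure argument of the convex case, because without convexity the boundary points of $C^+$ need not be limits of points with $\kappa>0$. For example, let $g$ vanish on the union $C$ of the two coordinate axes in $E_2$. Then $D=\{0\}$, so $C^+$ contains all of $E_2\times\{0\}$, although only the points of $C\times\{0\}$ are such limits. The bound (3) covers them all.
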